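\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbT}{\mathbb T}
\newcommand{\sfd}{{\sf d}}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calS}{\mathcal S}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Sinkhorn MPC as a compressible fluid:\\ Exact transport by inverse-square cooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Sinkhorn MPC, which steers a population of agents to a desired distribution using one Sinkhorn iteration per control step.
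A large regularization parameter $\varepsilon$ biases the final distribution and a small one causes overshoot. Ito and Kashima asked how to vary $\varepsilon$ in time to balance the two effects.
In this paper, we answer this question for large periodic populations of identical linear agents with smooth positive densities.
We prove that the closed loop converges, on the time scale $\varepsilon^{-1/2}$, to a hyperbolic system of compressible fluid type. The overshoot is a sound wave, and decreasing $\varepsilon$ acts as friction.
We then show that $\varepsilon_k=c(k+k_0)^{-2}$, with $c$ small and $k_0$ large, drives any given initial density exactly to the target with arbitrarily small overshoot.
The exponent is critical: for large $k_0$, larger exponents freeze the agents, while for smaller exponents, and for small constant $\varepsilon$, the target can be nonlinearly unstable.
The estimates hold for $N$ agents as long as $\varepsilon_k$ exceeds a negative power of $N$, and for all times in the continuum.
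\end{abstract}

\section{Introduction}\label{sec:intro}
Many control tasks for swarms and other large populations prescribe the final distribution of the agents and leave open which agent goes where.
The controller then has to solve an optimal transport (OT) problem while the agents move.
Sinkhorn MPC, proposed by Ito and Kashima~\cite{IK22}, does this by alternating a step of model predictive control (MPC) with one warm-started iteration of the Sinkhorn algorithm for entropic OT~\cite{Cuturi}.

In \cite{IK22}, the closed loop is shown to be ultimately bounded, and certain equilibria are shown to be locally stable when the regularization parameter $\varepsilon$ is large or small enough for the given $N$ agents.
The simulations there exhibit a trade-off: reducing $\varepsilon$ reduces the stationary error but increases the overshoot. The design of a time-varying $\varepsilon$ is left open.
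The sequels \cite{IK23a,IK23b} prove global convergence when the exact entropic coupling is available at every instant. They keep $\varepsilon$ fixed, so the stationary error remains.
Descent guarantees are also known for controllers that hold a transport plan fixed during each control cycle~\cite{Lee}.

Much more is known about the Sinkhorn algorithm when the marginals do not move.
On the time scale $\varepsilon^{-1}$, it converges to a parabolic Monge--Amp\`ere equation, as shown by Berman on the torus~\cite{Berman}; see also \cite{Deb}, and \cite{Wang} for discrete marginals.
Chizat~\cite{Chizat} proved that a concave schedule for $1/\varepsilon_k$ solves OT if and only if $\varepsilon_k\to0$ and the increments of $1/\varepsilon_k$ tend to zero. A variant that preserves the potentials is analyzed in \cite{LB}.

We show that the feedback through the agents changes the type of the limit equation, its time scale, and the appropriate schedule.
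The Sinkhorn scaling integrates the density error, and the agents integrate its gradient, so the loop has inertia. Our results are as follows.
\begin{enumerate}
\item On the time scale $\varepsilon^{-1/2}$, the closed loop converges to a \emph{hyperbolic} system. Its friction coefficient is the increment of $\sqrt{2/\varepsilon_k}$ (Theorem~\ref{thm:fluid}).
\item A suitable inverse-square schedule achieves exact transport between any two smooth positive densities, with arbitrarily small overshoot (Theorem~\ref{thm:exact}). The prediction horizon is arbitrary and fixed, and one iteration is performed per step. For this schedule, the increments of $1/\varepsilon_k$ tend to infinity.
\item If the system matrix has a nonreal eigenvalue and the horizon is at least two, as in the planar example of \cite{IK22}, then some targets are nonlinearly unstable under slower cooling or small constant $\varepsilon$ (Theorem~\ref{thm:unstable}). Faster cooling freezes the agents (Proposition~\ref{prop:freeze}).
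\end{enumerate}

Related fluid equations arise in accelerated optimization over measures, where momentum is added by design~\cite{CLTW}.
At the level of the limit equation, we adapt three known techniques: the strong relaxation limit of isothermal gas dynamics~\cite{CG}, compensating functionals of Kawashima type~\cite{SK}, and Grenier's approximate solutions~\cite{Grenier}.
The main new ingredient is an energy estimate for one step of the algorithm that is uniform in $\varepsilon$ and loses no derivatives (Proposition~\ref{prop:step}).

\textit{Organization:}
Section~\ref{sec:background} recalls Sinkhorn MPC, and Section~\ref{sec:formulation} states the problem.
Section~\ref{sec:fluid} derives the fluid limit, which is illustrated in Section~\ref{sec:example}.
Section~\ref{sec:cooling} treats time-varying regularization, and Section~\ref{sec:conclusion} concludes.
The one-step estimate is proved in the Appendix.

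\textit{Notation:}
The Euclidean norm is $|\cdot|$.
For a full-rank lattice $\Lambda\subset\bbR^n$, let $\bbT:=\bbR^n/\Lambda$. Functions and measures on $\bbT$ are identified with periodic ones on $\bbR^n$.
We write $W$ for the $1$-Wasserstein distance on $\bbT$, $X_\#\mu$ for the push-forward, $Dv$ for the Jacobian matrix, and $g_\sigma$ for the centered Gaussian density with covariance $\sigma^2I$.
The Sobolev norm is $\|f\|_m^2:=\sum_{|a|\le m}\int_\bbT|\partial^af|^2$, and $\|\cdot\|:=\|\cdot\|_0$.
In these norms and the corresponding inner products, a vector field $v$ is measured by $v\cdot H_+v$, with the positive definite matrix $H_+$ of Section~\ref{sec:background}. For a pair, $\|(v,w)\|_m^2:=\|v\|_m^2+\|w\|_m^2$.
Constants $c,C>0$ may change from line to line.

\section{Background on Sinkhorn MPC}\label{sec:background}
Consider $N$ agents $x_i(k+1)=Ax_i(k)+Bu_i(k)$ in $\bbR^n$, with $A$ and $B$ invertible, and desired states $x_1^\sfd,\dots,x_N^\sfd$.
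Given a destination $y$, MPC minimizes $\sum_{k=0}^{T_h-1}|u(k)-B^{-1}(y-Ay)|^2$ subject to reaching $y$ in $T_h$ steps.
Put $G_T:=\sum_{k=1}^{T}A^{-k}BB^\top(A^{-k})^\top$.
The optimal value from $x$ is $(x-y)^\top G_{T_h}^{-1}(x-y)$, and the first input moves $x$ to $y+\bar A(x-y)$, where \cite{IK22}
\begin{equation}\label{eq:Abar}
\bar A=A-BB^\top A^{-\top}G_{T_h}^{-1}=G_{T_h-1}A^{-\top}G_{T_h}^{-1}.
\end{equation}
We choose coordinates in which $G_{T_h}=I$.
The first stage cost is positive for $x\ne y$, so the optimal value strictly decreases and $\bar A$ is a strict Euclidean contraction. Hence
\[
H:=I-\bar A,\qquad H_+:=\tfrac12(H+H^\top)\succ0,\qquad h:=\lambda_{\max}(H_+)<2 .
\]

With the barycentric target and a schedule $\{\varepsilon_k\}$, the algorithm of \cite{IK22} reads as follows.

\noindent{\bf Sinkhorn MPC:} With $K_{ij}:=\exp(-|x_i(k)-x_j^\sfd|^2/\varepsilon_k)$,
\begin{equation}\label{eq:smpc}
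\begin{gathered}
\beta_j(k)=\frac{1/N}{\sum_iK_{ij}\alpha_i(k)},\qquad
\alpha_i(k+1)=\frac{1/N}{\sum_jK_{ij}\beta_j(k)},\\
x_i(k+1)=x_i(k)+H\biggl(\frac{\sum_jK_{ij}\beta_j(k)x_j^\sfd}{\sum_jK_{ij}\beta_j(k)}-x_i(k)\biggr).
\end{gathered}
\end{equation}
Throughout, $\alpha_i(0)=1$ and $\{\varepsilon_k\}$ is positive and nonincreasing.

\section{Problem formulation}\label{sec:formulation}
To exclude boundary effects, we repeat the agents and the desired states $\Lambda$-periodically, so that the sums in \eqref{eq:smpc} run over all translates.
Let $\mu_k$ and $\mu^\sfd$ be their empirical measures on $\bbT$, and set $\sigma_k:=\sqrt{\varepsilon_k/2}$.
Writing $\alpha_i(k)=e^{\varphi_k(x_i(k))}$, we can express \eqref{eq:smpc} as
\begin{equation}\label{eq:scheme}
\begin{gathered}
\chi_k=-\log\biggl[g_{\sigma_k}*\frac{\mu^\sfd}{g_{\sigma_k}*(e^{\varphi_k}\mu_k)}\biggr],\qquad X_k=\id-\sigma_k^2H\nabla\chi_k,\\
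\mu_{k+1}=(X_k)_\#\mu_k,\qquad \varphi_{k+1}\circ X_k=\chi_k,\qquad\varphi_0=0 .
\end{gathered}
\end{equation}
Indeed, the barycentric target of an agent at $x$ is $x-\sigma_k^2\nabla\chi_k(x)$.
These formulas make sense for arbitrary probability measures $\mu_0,\mu^\sfd$. They define a smooth function $\varphi_{k+1}$ whenever $X_k$ is a diffeomorphism, which will be part of our conclusions.

Let $\rho_0$ and $\nu$ be smooth positive probability densities on $\bbT$ that $\mu_0$ and $\mu^\sfd$ approximate. Define
\[
\rho_{k+1}:=(X_k)_\#\rho_k,\qquad d_k:=W(\mu_k,\rho_k)+W(\mu^\sfd,\nu).
\]
For $N$ well-placed points, $d_0=O(N^{-1/n})$. The continuum population is the case $d_0=0$.

\begin{problem}\label{prob:main}
Given $A,B,T_h,\rho_0$, and $\nu$, find a schedule $\{\varepsilon_k\}$, independent of $N$, under which the continuum population converges to $\nu$ with small overshoot, and under which $N$ agents attain an error that vanishes as $N\to\infty$. \hfill$\triangle$
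\end{problem}

\section{Fluid limit of Sinkhorn MPC}\label{sec:fluid}
The appropriate state, time, and friction are
\[
V_k=(v_k,w_k):=\Bigl(\sigma_k\nabla\varphi_k,\ \log\frac{\rho_k}{\nu}\Bigr),\qquad t_k:=\sum_{l<k}\sigma_l,\qquad\gamma_k:=\frac1{\sigma_{k+1}}-\frac1{\sigma_k}\ge0 .
\]
Put $\ell:=\log\nu$, $\calD v:=\nu^{-1}\dv(\nu Hv)$, and $\calL:=\calD\nabla$.
For gradient fields, $\calD v=\dv(H_+v)+Hv\cdot\nabla\ell$.
The limit is the following system for $V=(v,w)$, in which $v$ is a gradient:
\begin{equation}\label{eq:fluid}
\partial_tV+\gamma(v,0)=\calF(V):=\bigl(2(H_+v\cdot\nabla)v+\nabla w,\ \ Hv\cdot\nabla w+\calD v\bigr).
\end{equation}
Its second component is the continuity equation for $\rho=\nu e^w$ with velocity $-Hv$.
For $H=I$, \eqref{eq:fluid} differs from the isothermal Euler equations with friction $\gamma$ and external force $\nabla\ell$ only by the factor $2$.

The system is symmetric hyperbolic for the norm $\|\cdot\|$. Therefore, smooth data give a unique smooth solution, which continues as long as its $C^1$ norm is bounded~\cite[Chapter~2]{Majda}.
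The field $v$ remains a gradient: its curl solves a homogeneous linear transport equation, and then $(\partial_t+\gamma)v=\nabla(v\cdot Hv+w)$.

From now on, fix any integer $s>n/2+2$, and set $m:=s+n+6$ and $q:=n+m+5$.

\begin{theorem}\label{thm:fluid}
Let $\gamma\ge0$, and let $\bar V=(\bar v,\bar w)$ be a smooth solution of \eqref{eq:fluid} on $[0,T]$ with $\bar V(0)=V_0$ and $\max|H^\top\bar v|^2<2-h$.
Then there exist $C,\theta_0>0$ with the following property. If $\theta:=\sigma_0+\sup_k|\gamma_k-\gamma|\le\theta_0$ and $d_0\le\sigma_0^q$, then
\[
\|V_k-\bar V(t_k)\|_s+d_k\le C\theta\qquad\text{whenever }t_k\le T. \tag*{$\triangle$}
\]
\end{theorem}

Since $v_0=0$, the assumption on $\bar V$ holds for some $T>0$ for every $\rho_0$ and $\nu$.
The proof uses two estimates. Given $R>0$ and $0<\vartheta<2-h$, call step $k$ \emph{admissible} if
\[
\|V_k\|_{C^2}\le R,\qquad\|H^\top v_k\|_{L^\infty}^2\le\vartheta,\qquad d_k\le\sigma_k^{q-1}.
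\]

\begin{proposition}\label{prop:step}
There exist $C_0>0$, $P\ge2$, and $\sigma_*\in(0,1/2]$, depending only on $s,R,\vartheta,H,\nu$, with the following property.
If step $k$ is admissible and $\sigma:=\sigma_k\le\sigma_*$, then $X_k$ is a diffeomorphism. Moreover, $V^+:=(\sigma\nabla\varphi_{k+1},w_{k+1})$ and $M:=1+\|V_k\|_m$ satisfy
\begin{gather}
\|X_k-\id\|_{C^1}+\|V^+-V_k\|_{L^\infty}\le C_0\sigma,\qquad\|X_k-\id+\sigma Hv_k\|_{L^\infty}\le C_0\sigma^2,\label{eq:small}\\
1+\|V^+\|_m\le(1+C_0\sigma)M,\label{eq:tame}\\
\|V^+-V_k-\sigma\calF(V_k)\|_{s+1}\le C_0\sigma^2M^P.\label{eq:consistent}
\end{gather}
\hfill$\triangle$
\end{proposition}

The proof is in the Appendix.
The state $V_{k+1}$ is obtained from $V^+$ by dividing its first component by $1+\gamma_k\sigma_k\ge1$.
Hence, if steps $0,\dots,k$ are admissible,
\begin{equation}\label{eq:growth}
1+\|V_l\|_m\le e^{C_0t_l}(1+\|V_0\|_m),\qquad d_l\le e^{C_0t_l}d_0,\qquad l\le k+1.
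\end{equation}
Let $V(t)$ be the piecewise linear function with $V(t_l)=V_l$, and suppose that $|\gamma_l-\gamma|\le1$.
Since $\calF$ is quadratic and of first order, \eqref{eq:consistent} and \eqref{eq:growth} bound the residual $r:=\partial_tV+\gamma(v,0)-\calF(V)$ by
\begin{equation}\label{eq:residual}
\|r(t)\|_s\le C_\gamma(\sigma_l+|\gamma_l-\gamma|)e^{(P+1)C_0t_l},\qquad t_l<t<t_{l+1},\quad l\le k .
\end{equation}
Here $C_\gamma$ depends on $\gamma$ and $\|V_0\|_m$. It will be essential that $C_0$ and $P$ do not depend on $\gamma$.

\begin{lemma}\label{lem:stability}
Let $V,\bar V$ be Lipschitz in $t$ and smooth in $x$, with gradient first components and residuals $r,\bar r$ in \eqref{eq:fluid}.
As long as $\|\bar V\|_{s+1}\le R'$ and $E:=\|V-\bar V\|_s\le1$,
\[
\tfrac12(E^2)'+\gamma\|v-\bar v\|_s^2\le C\bigl(\|v-\bar v\|_s+\|\bar v\|_sE+\|r-\bar r\|_s\bigr)E,
\]
where $C$ depends only on $s,R',H,\nu$. \hfill$\triangle$
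\end{lemma}
\begin{proof}
Up to $r-\bar r$, the difference $(y,\zeta):=V-\bar V$ satisfies
\begin{align*}
\partial_ty+\gamma y&=2(H_+v\cdot\nabla)y+\nabla\zeta+2(H_+y\cdot\nabla)\bar v,\\
\partial_t\zeta&=Hv\cdot\nabla\zeta+\dv(H_+y)+Hy\cdot\nabla(\bar w+\ell).
\end{align*}
Take the Sobolev inner product of order $s$ with $(y,\zeta)$.
By integration by parts and the commutator inequality recalled in the Appendix, the first terms contribute at most $C\|v\|_sE^2\le C(\|\bar v\|_sE+\|y\|_s)E$.
The second terms cancel. The third terms contribute at most $C\|y\|_sE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fluid}]
Choose $R$ and $\vartheta$ so that $\bar V$ satisfies the first two admissibility conditions strictly on $[0,T]$. Step $0$ is then admissible.
Suppose that steps $0,\dots,k$ are admissible and $t_{k+1}\le T$.
By \eqref{eq:residual}, Lemma~\ref{lem:stability}, and Gronwall's inequality, $\|V-\bar V\|_s\le C\theta$ on $[0,t_{k+1}]$, with $C$ independent of $k$.
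Moreover, $d_{k+1}\le e^{C_0T}\sigma_0^q$ and $\sigma_{k+1}\ge e^{-(\gamma+1)T}\sigma_0$.
For small $\theta_0$, the Sobolev embedding shows that step $k+1$ is admissible. The claim follows by induction.
\end{proof}

\section{Illustrative examples}\label{sec:example}
First, let $H$ be symmetric. This includes single integrators, for which $H=I/T_h$.
Then $\calL$ is self-adjoint on $L^2(\nu)$. Take an eigenfunction $\calL f=-\Omega^2f$ with $\Omega>0$, and let $\rho_0=(1+\eta f)\nu$.
The pair $\eta(\Omega^{-1}\sin(\Omega t)\nabla f,\cos(\Omega t)f)$ solves \eqref{eq:fluid} with $\gamma=0$ up to $O(\eta^2)$.
Fix $T$ and then a small $\eta$. For small constant $\varepsilon$ and $d_0\le\sigma_0^q$, Lemma~\ref{lem:stability} and Theorem~\ref{thm:fluid} give
\[
\rho_k/\nu=1+\eta\cos\bigl(\Omega k\sqrt{\varepsilon/2}\bigr)f+O(\eta^2)+O(\sqrt\varepsilon),\qquad k\sqrt{\varepsilon/2}\le T .
\]
Thus the density error changes sign and returns to almost its full size, as many times as we wish.
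For large populations, the overshoot at small constant $\varepsilon$ is an undamped sound wave.

Next, suppose that $T_h\ge2$ and that $A$ has a nonreal eigenvalue. Then $H$ is not symmetric.
Otherwise, by \eqref{eq:Abar}, $A^{-\top}=G_{T_h-1}^{-1}\bar A$ would be the product of a positive definite matrix and a symmetric one, and would have real spectrum.
This applies to the planar example of \cite{IK22}, where
\[
A=\begin{bmatrix}1.2&0.13\\-0.05&1.1\end{bmatrix},\qquad B=0.1I,\qquad T_h=10 .
\]
Theorem~\ref{thm:unstable} below shows that, for such agents, the sound waves can grow exponentially.

\section{Fundamental properties of Sinkhorn MPC with a time-varying regularization}\label{sec:cooling}
For the power law $\varepsilon_k=c(k+k_0)^{-p}$ with fixed $c>0$, there are three regimes as $k_0\to\infty$:
\[
\sup_k\gamma_k\to0\quad(0<p<2),\qquad\gamma_k\equiv\sqrt{2/c}\quad(p=2),\qquad\sum_k\sigma_k\to0\quad(p>2).
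\]
We show that the second regime solves Problem~\ref{prob:main}, and then describe how the other two fail.

\subsection{Exact transport under inverse-square cooling}
Let $\nu e^{w^*(\tau)}$ be the solution of the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_\tau e^{w^*}=\calL e^{w^*},\qquad w^*(0)=\log(\rho_0/\nu).
\end{equation}
By the maximum principle, $\max w^*$ is nonincreasing and $\min w^*$ is nondecreasing. In this sense, the flow \eqref{eq:FP} has no overshoot.

\begin{theorem}\label{thm:exact}
Let $\rho_0,\nu$ be any smooth positive probability densities, and let $\eta>0$.
There exist $\gamma_*,\kappa,C>0$ such that, for every $\gamma\ge\gamma_*$ and every sufficiently small $\varepsilon_0=2\sigma_0^2$ (depending on $\gamma$, but not on $d_0$), the schedule
\[
\varepsilon_k=\frac{\varepsilon_0}{(1+\gamma\sigma_0k)^2}
\]
has the following properties at all times $k$ with $d_0\le\sigma_k^q$:
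\begin{itemize}
\item[(i)] $\|\log(\rho_k/\nu)\|_s+W(\mu_k,\mu^\sfd)\le C(1+\gamma\sigma_0k)^{-\kappa/\gamma^2}$;
\item[(ii)] $\|\log(\rho_k/\nu)-w^*(t_k/\gamma)\|_s\le\eta$.
\end{itemize}
If $d_0=0$, these hold for all $k$, and $X_k\circ\dots\circ X_0$ converges uniformly to a map that transports $\rho_0$ exactly to $\nu$. \hfill$\triangle$
\end{theorem}

For $N$ agents with $d_0=O(N^{-1/n})$, (i) yields an error $O(N^{-c})$, for some $c>0$, after polynomially many steps.
The agents can then be held in place, since $B$ is invertible.

\begin{proof}
\emph{Step 1: Coercivity.}
Define $\langle f,f'\rangle_*:=\sum_{|a|=s-1}\int\partial^af\,\partial^af'+M_0\int\nu ff'$. The associated norm $\|\cdot\|_*$ is equivalent to $\|\cdot\|_{s-1}$.
Integration by parts gives
\[
\langle\calL f,f\rangle_*\le-c\|\nabla^sf\|^2+C\|f\|_s\|f\|_{s-1}-cM_0\|\nabla f\|^2 .
\]
Fix $M_0$ large. Interpolation and the Poincar\'e inequality then give
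\begin{equation}\label{eq:coercive}
\langle\calL f,f\rangle_*\le-c_1\|f\|_s^2+C\Bigl(\int\nu f\Bigr)^2,\qquad c_1>0.
\end{equation}
The same argument works at every higher order. Applying it to $f=e^{w^*}-1$, which has $\nu$-mean zero, and using the maximum principle, we see that $w^*(\tau)$ is bounded and tends to zero in every Sobolev norm.

\emph{Step 2: The residual decays.}
Let $\gamma\ge1$ and $\bar V(t):=(\gamma^{-1}\nabla w^*,w^*)(t/\gamma)$.
Fix $\vartheta:=(2-h)/2$. Fix $R$, independent of $\gamma$, so that $\|V\|_s\le1+\sup_t\|\bar V(t)\|_s$ implies $\|V\|_{C^2}\le R$.
This determines $C_0$ and $P$. We require $\gamma\ge2(P+1)C_0+2$, $\gamma\sigma_0\le1$, and $\sigma_0\le\sigma_*$.
Since $\sigma_{l+1}=\sigma_l/(1+\gamma\sigma_l)$, we have $\sigma_l\le\sigma_0e^{-\gamma t_l/2}$.

Suppose that steps $0,\dots,k$ are admissible. By \eqref{eq:small}, \eqref{eq:residual}, and $\int\nu e^{w_l}=1$, the interpolant satisfies on $[0,t_{k+1}]$
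\begin{equation}\label{eq:forcing}
\|r(t)\|_s+\Bigl|\int\nu e^{w(t)}-1\Bigr|\le\varrho(t):=C_\gamma\sigma_0e^{-t}.
\end{equation}
Steps 3 and 4 take place on this interval. Their constants do not depend on $k$ or $\sigma_0$, and only $C_\gamma$ depends on $\gamma$.

\emph{Step 3: Approach to the target.}
By \eqref{eq:FP}, $\bar V$ solves the second equation of \eqref{eq:fluid} exactly and the first up to $O(\gamma^{-2})$. Also, $\|\bar v\|_s\le C/\gamma$.
For $E:=\|V-\bar V\|_s$, Lemma~\ref{lem:stability} and Young's inequality give
\[
\tfrac12(E^2)'\le C\gamma^{-1}E^2+C(\gamma^{-2}+\varrho)E,\qquad E(0)\le C/\gamma .
\]
Given $\delta\in(0,1/2)$, choose $T$ with $\|w^*(\tau)\|_{s+1}\le\delta$ for $\tau\ge T$. Taking $\gamma$ large and then $\sigma_0$ small, we obtain
\begin{equation}\label{eq:phase1}
E(t)\le C_T(\gamma^{-1}+C_\gamma\sigma_0)\le\delta,\qquad t\le\gamma T .
\end{equation}
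In particular, $\|V(\gamma T)\|_s\le C\delta$ if this time is reached.

\emph{Step 4: Decay near the target.}
Now let $E:=\|V\|_s\le1$. For large $\gamma$, Lemma~\ref{lem:stability} with the zero solution gives
\begin{equation}\label{eq:top}
\tfrac12(E^2)'\le-\tfrac\gamma2\|v\|_s^2+C_1\gamma^{-1}\|w\|_s^2+C\varrho E .
\end{equation}
To obtain damping of $w$, consider $\mathcal I:=\frac12\|w\|_*^2+\gamma^{-1}\langle\calD v,w\rangle_*$.
Write $\partial_tv=\nabla w-\gamma v+F_1$ and $\partial_tw=\calD v+F_2$, where
\[
\|F_1\|_{s-1}\le C\|v\|_s^2+\varrho,\qquad\|F_2\|_{s-1}\le C\|v\|_s\|w\|_s+\varrho .
\]
The two terms $\pm\langle\calD v,w\rangle_*$ in $\mathcal I'$ cancel, and
\[
\mathcal I'=\gamma^{-1}\bigl(\langle\calL w,w\rangle_*+\|\calD v\|_*^2+\langle\calD F_1,w\rangle_*\bigr)+\langle w+\gamma^{-1}\calD v,F_2\rangle_* .
\]
One integration by parts gives $|\langle\calD F_1,w\rangle_*|\le C\|F_1\|_{s-1}\|w\|_s$.
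By \eqref{eq:forcing}, $|\int\nu w|\le C\|w\|_s^2+\varrho$, and hence $(\int\nu w)^2\le CE(\|w\|_s^2+\varrho)$.
Using \eqref{eq:coercive} and $\|v\|_s\|w\|_s\le\gamma\|v\|_s^2+\gamma^{-1}\|w\|_s^2$, we obtain
\begin{equation}\label{eq:cross}
\mathcal I'\le-(c_1-CE)\gamma^{-1}\|w\|_s^2+C(\gamma^{-1}+\gamma E)\|v\|_s^2+C\varrho E .
\end{equation}

Set $\mathcal V:=\frac12E^2+c_1^{-1}(C_1+2)\mathcal I$. For large $\gamma$, we have $E^2/4\le\mathcal V\le CE^2$.
By \eqref{eq:top} and \eqref{eq:cross}, there is $\delta_0\in(0,1)$, independent of large $\gamma$, such that
\[
\mathcal V'\le-\gamma^{-1}E^2+C\varrho E\qquad\text{while }E\le\delta_0 .
\]
Thus $(\sqrt{\mathcal V})'\le-(\kappa/\gamma)\sqrt{\mathcal V}+C\varrho$ for some $\kappa\in(0,1/2]$. If $C_\gamma\sigma_0\le\delta$, this yields
\begin{equation}\label{eq:phase2}
\|V(t)\|_s\le C\delta e^{-\kappa(t-\gamma T)/\gamma},\qquad t\ge\gamma T,
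\end{equation}
provided that $C\delta<\delta_0$. The constant $C$ here does not depend on $\delta$ or $T$.

\emph{Step 5: Conclusion.}
Choose $\delta$ small, then $T$, then $\gamma$ large, and finally $\sigma_0$ small.
By \eqref{eq:phase1} and \eqref{eq:phase2}, $V_{k+1}$ satisfies the first two admissibility conditions.
If $d_0\le\sigma_{k+1}^q$, the third follows from \eqref{eq:growth}, because $e^{C_0t_{k+1}}\sigma_{k+1}\le1$.
By induction, all steps with $d_0\le\sigma_k^q$ are admissible.

Now \eqref{eq:phase1} and \eqref{eq:phase2} give (ii), as well as $\|V_k\|_s\le Ce^{-\kappa t_k/\gamma}$.
Since $t_k\ge\gamma^{-1}\log(1+\gamma\sigma_0k)$ and $W(\mu_k,\mu^\sfd)\le\sigma_k+C\|w_k\|_s$, we obtain (i).
Finally, if $d_0=0$, then \eqref{eq:small} gives $\|X_k-\id\|_{L^\infty}\le C\sigma_k(\|V_k\|_s+\sigma_k)$, which is summable.
So the compositions converge uniformly, and by (i) their limit transports $\rho_0$ to $\nu$.
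\end{proof}

If $\|w_0\|_s$ is small, Step 4 applies from $t=0$, and $\gamma_*$ can be chosen independently of $\rho_0$. It gives $\|w_k\|_s\le C\|w_0\|_s+C_\gamma\sigma_0$ for all $k$ as above, so small errors stay small. We next show that this can fail without friction.

\subsection{Instability under slower cooling}
\begin{theorem}\label{thm:unstable}
Assume that $H\ne H^\top$. Then there exist a lattice $\Lambda$, a smooth positive target $\nu$, and $\delta>0$ with the following property.
Every $C^\infty$ neighborhood of $\nu$ contains a density $\rho_0$ such that, whenever $\sigma_0+\sup_k\gamma_k$ is sufficiently small and $d_0\le\sigma_0^q$,
\[
W(\mu_k,\mu^\sfd)\ge\delta\qquad\text{for some }k .
\]
This covers all sufficiently small constant $\varepsilon$, and every power law with $0<p<2$ and sufficiently large $k_0$. \hfill$\triangle$
\end{theorem}
\begin{proof}
\emph{Step 1: A nonreal eigenvalue.}
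Choose an $H_+$-orthonormal basis $b_1,\dots,b_n$ with $\varpi:=b_2^\top Hb_1\ne0$, and an integer $j>1/|\varpi|$.
Let $\Lambda:=\{x:b_l\cdot x\in2\pi\mathbb Z\ \text{for all }l\}$, and let $\nu$ be proportional to $\exp(2\tau\cos(2b_2\cdot x))$.
The operator $\calL=\dv(H_+\nabla)+\nabla\ell\cdot H\nabla$ preserves the closed span of the functions $e^{i(jb_1+lb_2)\cdot x}$ with $l$ odd.
On this subspace, at $\tau=0$, the eigenvalue $-(j^2+1)$ is semisimple and double, corresponding to $l=\pm1$.
The perturbation, compressed to its eigenspace, is
\[
2\tau\begin{bmatrix}0&1-j\varpi\\1+j\varpi&0\end{bmatrix}.
\]
Under a relatively bounded perturbation, the first-order splitting of an isolated semisimple eigenvalue is given by the eigenvalues of this compression~\cite[Chapters~II and VII]{Kato}.
Hence $\calL$ has eigenvalues $-(j^2+1)\pm2i\tau\sqrt{j^2\varpi^2-1}+o(\tau)$. Fix a small $\tau\ne0$ for which they are nonreal.

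\emph{Step 2: A dominant growing mode.}
With $v=\nabla\psi$ and $Z=(\psi,w)$, a solution of \eqref{eq:fluid} with $\gamma=0$ is obtained from
\[
\partial_tZ=\calM Z+\mathcal B(Z,Z),\quad\calM Z:=(w,\calL\psi),\quad\mathcal B(Z,\tilde Z):=(H\nabla\psi\cdot\nabla\tilde\psi,\ H\nabla\psi\cdot\nabla\tilde w).
\]
The eigenvalues of $\calM$ are the square roots of those of $\calL$. Since $\calL$ is elliptic, $(z-\calM)^{-1}$ is meromorphic and preserves smoothness.

If $\calL f=z^2f$ and $\int\nu|f|^2=1$, then $\re z^2=-\int\nu\nabla\bar f\cdot H_+\nabla f$.
The skew-adjoint part of $\calL$ on $L^2(\nu)$ is the first-order operator $\nabla\ell\cdot(H-H_+)\nabla$. Therefore
\[
2|\re z||\im z|\le C(-\re z^2)^{1/2}\le C|\im z| .
\]
Since also $|\re z|\le|\im z|$, the real parts of the eigenvalues of $\calM$ are bounded. By Step 1, they do not all vanish.
Choose an eigenvalue $\lambda$ such that $\omega:=\re\lambda>0$ and $2\omega>|\re z|$ for every eigenvalue $z$.
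Let $\calL f=\lambda^2f$ with $f\ne0$. Since $\lambda^2$ is nonreal, $\re f$ and $\im f$ are linearly independent. Set
\[
Z^{(1)}=(\psi^{(1)},w^{(1)}):=\re\bigl(\lambda^{-1}\sinh(\lambda t)f,\ \cosh(\lambda t)f\bigr).
\]

\emph{Step 3: An approximate solution starting at rest.}
Let $\mathcal E_l$ consist of the finite sums of terms $t^de^{zt}F(x)$ with $F$ smooth, $|\re z|\le l\omega$, and $d=0$ in the case of equality.
Then $\mathcal B$ maps $\mathcal E_i\times\mathcal E_{l-i}$ into $\mathcal E_l$. For $l\ge2$, we solve successively
\[
\partial_tZ^{(l)}=\calM Z^{(l)}+\sum_{i=1}^{l-1}\mathcal B(Z^{(i)},Z^{(l-i)})
\]
in $\mathcal E_l$.
For a forcing term $t^de^{z_0t}F$, a solution is the residue at $z_0$ of $d!\,e^{zt}(z-z_0)^{-d-1}(z-\calM)^{-1}F$.
Its degree in $t$ exceeds $d$ only if $z_0$ is an eigenvalue. In that case $|\re z_0|<l\omega$, so the solution belongs to $\mathcal E_l$.
Inductively, the first component of the forcing is even in $t$ and the second is odd.
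We may therefore take real parts and keep only the odd part of $\psi^{(l)}$ and the even part of $w^{(l)}$. Then $\psi^{(l)}(0)=0$.

Put $\zeta(t):=\eta e^{\omega t}$. For $t\ge0$ with $\zeta\le1$, the sum $\sum_{l\le J}\eta^lZ^{(l)}$ is $O(\zeta)$ and has residual $O(\zeta^{J+1})$ in every Sobolev norm, with constants depending on $J$.

\emph{Step 4: Nonlinear growth.}
Let $\bar V$ be the pair $(\nabla\psi,w)$ associated with this sum, and let $V=(v,w)$ solve \eqref{eq:fluid} with $\gamma=0$ and $V(0)=\bar V(0)$.
While $\|\bar V\|_{s+1}\le1$ and $E:=\|V-\bar V\|_s\le1$, Lemma~\ref{lem:stability} gives $E'\le C_2E+C_J\zeta^{J+1}$, where $C_2$ does not depend on $J$.
Fix $J>C_2/\omega$. Then $E\le C\zeta^{J+1}$.
Consequently, for any sufficiently small $\zeta_0$, independent of $\eta$, the solution exists until the time $T$ at which $\zeta(T)=\zeta_0$. It satisfies the speed bound of Theorem~\ref{thm:fluid}, and
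\[
\|w(T)-\eta w^{(1)}(T)\|_s\le C\zeta_0^2 .
\]

Adding a constant to $w$ preserves \eqref{eq:fluid}. We add the constant, of size $O(\eta)$, that makes $\rho_0:=\nu e^{w(0)}$ a probability density.
Then $v(0)=0$, and $\rho_0\to\nu$ in $C^\infty$ as $\eta\to0$.
For small $\eta$, the function $\eta w^{(1)}(T)$ has norm at least $c\zeta_0$ and lies in the fixed plane spanned by $\re f$ and $\im f$.
Using it, after normalization, as a Lipschitz test function gives
\[
W(\nu e^{w(T)},\nu)\ge c\zeta_0-C\zeta_0^2-C\eta .
\]
Fix $\zeta_0$ small. The right-hand side is then at least some $2\delta>0$ for all small $\eta$.
Theorem~\ref{thm:fluid}, applied at the last $k$ with $t_k\le T$, completes the proof.
\end{proof}

There is no conflict with the local stability theorem of \cite{IK22}, whose thresholds on $\varepsilon$ depend on the $N$ desired states.
Theorem~\ref{thm:unstable} concerns the intermediate range in which $\sqrt\varepsilon$ is small compared with the domain and large compared with the spacing of the agents.

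\subsection{Freezing under faster cooling}
\begin{proposition}\label{prop:freeze}
For any $\rho_0,\nu$, there exist $t_*,C>0$ with the following property. If $t_\infty:=\sum_k\sigma_k\le t_*$, then $\|\log(\rho_k/\rho_0)\|_{L^\infty}\le Ct_\infty$ for all $k$ with $d_0\le\sigma_k^q$, and up to these times no agent moves farther than $Ct_\infty$. \hfill$\triangle$
\end{proposition}
\begin{proof}
Take $\vartheta=(2-h)/2$, and take $R$ such that $1+\|V\|_m\le2(1+\|V_0\|_m)$ implies $\|V\|_{C^2}\le R$.
If the steps before $k$ are admissible, then \eqref{eq:growth} holds, and \eqref{eq:small} gives $\|v_k\|_{L^\infty}\le C_0t_k$.
For small $t_*$, step $k$ is therefore admissible. Summing \eqref{eq:small} proves the claim.
\end{proof}
In particular, if $p>2$, $k_0$ is large, and $\rho_0\ne\nu$, the continuum population does not converge to the target.

\subsection{Several Sinkhorn iterations per step}
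A larger fixed number of iterations changes only the time unit. In particular, it does not remove the instability.
\begin{proposition}\label{prop:S}
Suppose that a fixed number $S\ge2$ of Sinkhorn iterations is performed per step and that $h<3/2$.
Put $v_k:=S^{-1/2}\sigma_k\nabla\varphi_k$. Everywhere else in Sections~\ref{sec:fluid}--\ref{sec:cooling}, replace $\sigma_k$ by $\sqrt{S\varepsilon_k/2}$ and $2-h$ by $3/2-h$.
Then Theorems~\ref{thm:fluid}--\ref{thm:unstable} and Propositions~\ref{prop:step} and \ref{prop:freeze} remain true, with constants depending on $S$. \hfill$\triangle$
\end{proposition}
The proof is at the end of the Appendix. For example, if $A$ is a planar rotation by an angle in $(0,\pi/2]$, $B=I$, and $T_h\ge2$, then $\bar A=(1-1/T_h)A$, so $h\le1$ and $H\ne H^\top$.

\section{Conclusion}\label{sec:conclusion}
We showed that a large population under Sinkhorn MPC behaves as a compressible fluid whose friction is set by the rate of cooling.
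This explains the overshoot at small regularization, reveals an instability for rotating agents, and singles out the inverse-square schedule. That schedule removes the stationary error and suppresses the overshoot with one iteration per step.

Several questions remain.
Our proofs require identical agents and smooth positive periodic densities; distributions with a boundary lead to a vacuum problem for \eqref{eq:fluid}.
For finite $N$, they do not cover the last stage, in which $\sqrt{\varepsilon_k}$ approaches the spacing of the agents.
Finally, the exponent in Theorem~\ref{thm:exact} can be small, and we do not claim that the limiting assignment minimizes the transport cost.

\appendix
\section{Proofs of Propositions~\ref{prop:step} and \ref{prop:S}}
We drop the index $k$ and write $V^+=(v^+,w^+)$.
We use the following standard inequalities on $\bbT$ \cite[Chapter~2]{Majda}, for $0\le j\le d$, $d\ge1$, and $|a|\le m$:
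\begin{gather*}
\|\nabla^jF\|_{L^{2d/j}}\le C\|F\|_{L^\infty}^{1-j/d}\|F\|_d^{j/d},\qquad
\|FF'\|_m\le C(\|F\|_{L^\infty}\|F'\|_m+\|F'\|_{L^\infty}\|F\|_m),\\
\|\partial^a(FF')-F\partial^aF'\|\le C(\|\nabla F\|_{L^\infty}\|F'\|_{m-1}+\|F'\|_{L^\infty}\|F\|_m).
\end{gather*}
These are the Gagliardo--Nirenberg, product, and commutator inequalities.
We also use $\|\Phi(\cdot,F)\|_m\le C\|F\|_m$ for bounded $F$ and smooth $\Phi$ with $\Phi(\cdot,0)=0$.

\subsection{Half of a Sinkhorn iteration}
Write $\mathcal O(1)$ for a kernel on $\bbR^n\times\bbR^n$ bounded by $C\sigma^{-n}e^{-c|\xi|^2}$, where $\xi:=(y-x)/\sigma$.
This class is closed under composition and under multiplication by polynomials in $\xi$. Define
\[
\delta_\xi F:=F(\cdot+\sigma\xi)-F,\qquad[F]_p:=\sup_\xi\frac{\|\delta_\xi F\|_{L^p}}{1+|\xi|},\qquad|F|_\sharp:=\|\nabla F\|+\sigma\|\nabla^2F\| .
\]
Then $[F]_p\le\min\{2\|F\|_{L^p},\sigma\|\nabla F\|_{L^p}\}$. By Minkowski's inequality,
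\begin{equation}\label{eq:kill}
\|\mathcal TF\|_{L^p}\le C[F]_p\quad\text{if $\mathcal T$ has kernel $\mathcal O(1)$ and annihilates constants.}
\end{equation}
For smooth periodic $f$, put
\[
\calS f:=\log(g_\sigma*e^f),\qquad\Pi(x,y):=g_\sigma(y-x)e^{f(y)-\calS f(x)},\qquad\langle f\rangle:=1+\sum_{1\le|a|\le m}[\partial^af]_2 .
\]
The kernel $\Pi$ is Markov, and $\nabla\calS f=\Pi\nabla f$.

\begin{lemma}\label{lem:half}
Let $z:=\sigma\nabla f$ and $\hat z:=\sigma\nabla\calS f$. With constants depending on $f$ only through a bound on $\|z\|_{C^1}$, the following hold:
\begin{itemize}
\item[(a)] $|\hat z-z|\le C\sigma$, $|\nabla\hat z|+\sigma|\nabla^2\hat z|\le C$, and $|\Pi F|_\sharp\le C\|\nabla F\|$.
\item[(b)] $(\sigma\nabla_x)^j\Pi(x,y)=\bigl((-\sigma\nabla)^jg_\sigma\bigr)(y-x-\sigma z(x))+\sigma\mathcal O(1)$ for $j=0,1,2$.
\item[(c)] For $1\le|a|\le m$, $Q_a(f):=\partial^a\calS f-\Pi\partial^af$ satisfies $|Q_a(f)|_\sharp\le C\langle f\rangle$. Moreover, $\langle\calS f\rangle\le C\langle f\rangle$. \hfill$\triangle$
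\end{itemize}
\end{lemma}
\begin{proof}
We have $|\delta_\xi f|\le C|\xi|$ and $|\delta_\xi f-\xi\cdot z|\le C\sigma|\xi|^2$.
Thus $|e^{\delta_\xi f}-e^{\xi\cdot z}|\le C\sigma|\xi|^2e^{C|\xi|}$. Multiplying by the Gaussian and normalizing gives (b) for $j=0$.
Applying \eqref{eq:kill} to $\Pi-I$ gives $\hat z=\Pi z=z+O(\sigma)$.

Next, $\sigma\nabla_x\Pi=(\xi-\hat z)\Pi$. This gives (b) for $j=1$ and, by \eqref{eq:kill}, $|\nabla\hat z|\le C$.
Finally, $\sigma^2\nabla_x^2\Pi=((\xi-\hat z)^{\otimes2}-I-\sigma D\hat z)\Pi$. This gives (b) for $j=2$, and \eqref{eq:kill} gives the rest of (a).

For (c), let $\mathrm{cum}_x$ denote joint cumulants under $\Pi(x,\cdot)$. Differentiating with $\xi$ fixed and with $y$ fixed, respectively, gives
\begin{align*}
\partial_j\mathrm{cum}_x(F_1,\dots,F_r)&=\sum_i\mathrm{cum}_x(F_1,\dots,\partial_jF_i,\dots,F_r)+\mathrm{cum}_x(F_1,\dots,F_r,\partial_jf),\\
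\sigma\partial_j\mathrm{cum}_x(F_1,\dots,F_r)&=\mathrm{cum}_x(F_1,\dots,F_r,\xi_j).
\end{align*}
By the first rule, each component of $\nabla Q_a(f)$ is a finite sum of terms
\[
U=\mathrm{cum}_x(\partial^{a_1}f,\dots,\partial^{a_r}f),\qquad r\ge2,\quad|a_i|\ge1,\quad\sum_i|a_i|=|a|+1 .
\]
A cumulant of order at least two is unchanged when constants are subtracted from its arguments. We may thus replace each $\partial^{a_i}f$ by $\delta_\xi\partial^{a_i}f(x)$.
Expand in moments and use the second rule, the Gaussian bound on $\Pi$, and the inequalities of Minkowski and H\"older. This gives
\[
\|U\|+\sigma\|\nabla U\|\le C\prod_i[\partial^{a_i}f]_{p_i}\qquad\text{if }\sum_i1/p_i\le1/2 .
\]

Uniformly in $\xi$, the function $(1+|\xi|)^{-1}\delta_\xi\nabla f$ is bounded by $C$, and its Sobolev norm of order $m-1$ is at most $C\langle f\rangle$.
Put $d:=\sum_i(|a_i|-1)\le m-1$. If $d=0$, take $p_i=\infty$, so that the product is at most $C$.
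Otherwise, take $p_i=2d/(|a_i|-1)$. The Gagliardo--Nirenberg inequality bounds the $i$th factor by $C\langle f\rangle^{(|a_i|-1)/d}$, and hence the product by $C\langle f\rangle$.
The last claim follows from $[\partial^a\calS f]_2\le[\partial^af]_2+2\|(\Pi-I)\partial^af\|+C\sigma\|\nabla Q_a(f)\|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}
\emph{Step 1: A full iteration.}
Assume first that $\mu=\rho$ and $\mu^\sfd=\nu$. Then
\[
\chi=-\calS f_2,\qquad f_2:=\ell-\calS f_1,\qquad f_1:=\varphi+w+\ell .
\]
Here $z_1=v+\sigma\nabla(w+\ell)$ is bounded in $C^1$, and $\langle f_1\rangle\le CM$.
By Lemma~\ref{lem:half}, the same bounds hold for $f_2$, and $z_2=-z_1+O(\sigma)$. Hence $\tilde v:=\sigma\nabla\chi$ satisfies
\begin{equation}\label{eq:low}
|\tilde v-v|\le C\sigma,\qquad|\nabla\tilde v|+\sigma|\nabla^2\tilde v|\le C .
\end{equation}

Let $\calK:=e^{\sigma^2\Delta}$, which is the convolution with $g_\sigma*g_\sigma$.
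In the composition $\int\Pi_2(x,y)\Pi_1(y,x')\,dy$, insert Lemma~\ref{lem:half}(b) and $z_1(y)=-z_2(x)+O(\sigma+|y-x|)$.
The two Gaussian shifts cancel, so $(\sigma\nabla_x)^j(\Pi_2\Pi_1-\calK)=\sigma\mathcal O(1)$ for $j=1,2$.
By \eqref{eq:kill}, $|(\Pi_2\Pi_1-\calK)F|_\sharp\le C[F]_2$. For $1\le|a|\le m$, we have
\[
\partial^a\chi=\Pi_2\Pi_1\partial^af_1-\Pi_2\partial^a\ell+\Pi_2Q_a(f_1)-Q_a(f_2).
\]
Therefore $|\partial^a\chi-\calK\partial^a(\varphi+w)|_\sharp\le CM$. In terms of $Y_a:=\calK(\partial^av+\sigma\nabla\partial^aw)$, this reads
\begin{equation}\label{eq:para}
\|\partial^a\tilde v-Y_a\|+\sigma\|\nabla(\partial^a\tilde v-Y_a)\|\le C\sigma M .
\end{equation}
By Plancherel's theorem, $\|Y_a\|+\sigma\|\nabla Y_a\|\le C\|\partial^aV\|$. Thus $\|\tilde v\|_m+\sigma\|\nabla\tilde v\|_m\le CM$.

\emph{Step 2: Finitely many agents.}
Now allow $d=W(\mu,\rho)+W(\mu^\sfd,\nu)\le\sigma^{n+m+4}$.
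Put $p:=g_\sigma*(e^\varphi\rho)$ and $\hat p:=g_\sigma*(e^\varphi\mu)$.
Since $\sigma|\nabla\varphi|$ and $|\log\rho|$ are bounded, $p\ge ce^\varphi$ and $|\partial^ap|\le C\sigma^{-|a|}p$.
The periodization of $x\mapsto\partial^ag_\sigma(y-x)e^{\varphi(x)-\varphi(y)}$ has Lipschitz constant at most $C\sigma^{-n-1-|a|}$.
Kantorovich duality then gives
\[
|\partial^a\log(\hat p/p)|\le C\sigma^{-n-1-|a|}d .
\]

In particular, $\sigma|\nabla\log\hat p|\le C$. So the same estimate holds for the logarithm of the ratio of $g_\sigma*(\mu^\sfd/\hat p)$ to $g_\sigma*(\nu/\hat p)$.
It also holds for the logarithm of the ratio of $g_\sigma*(\nu/\hat p)$ to $g_\sigma*(\nu/p)$, since all derivatives can be put on $g_\sigma$.
Thus $\chi$ differs from the function in Step 1 by $O(\sigma)$ in $C^{m+2}$, and $\tilde v$ differs by $O(\sigma^2)$ in $C^{m+1}$.
All bounds on $\tilde v$ in Step 1 remain valid.

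\emph{Step 3: Moving the agents.}
By \eqref{eq:low}, $X=\id-\sigma H\tilde v$ is a diffeomorphism for small $\sigma$. The chain rule and the change of variables formula give
\begin{equation}\label{eq:move}
v^+\circ X=(I-\sigma D\tilde v\,H^\top)^{-1}\tilde v,\qquad w^+\circ X=w-\log\det(I-\sigma HD\tilde v)+\ell-\ell\circ X .
\end{equation}
Together with \eqref{eq:low}, this proves \eqref{eq:small} and $\|V^+\|_{C^1}\le C$.

The matrix $\sigma D\tilde v$ is $O(\sigma)$ in $L^\infty$ and $O(M)$ in $\|\cdot\|_m$.
So the terms of \eqref{eq:move} that are at least quadratic in it are $O(\sigma M)$ in $\|\cdot\|_m$, and so is $\ell-\ell\circ X$.
By the commutator inequality and \eqref{eq:para}, for $1\le|a|\le m$,
\[
\|\partial^a(V^+\circ X)-\Theta_a\|\le C\sigma M,\qquad\Theta_a:=\bigl(Y_a+\sigma(H^\top\tilde v\cdot\nabla)Y_a,\ \ \partial^aw+\sigma\dv(H_+Y_a)\bigr).
\]
Here we used that $Y_a$ is a gradient.

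The difference $\partial^a(V^+\circ X)-(\partial^aV^+)\circ X$ is a sum of products of $(\partial^bV^+)\circ X$ with one or more factors $\sigma\partial^{a_i}\tilde v$, where $|b|,|a_i|\ge1$ and $(|b|-1)+\sum_i(|a_i|-1)=|a|-1$.
Apply the H\"older and Gagliardo--Nirenberg inequalities to the bounded functions $\nabla V^+$ and $\nabla\tilde v$. They bound the norm of this difference by $C\sigma(M+\|V^+\|_m)$.
Since $\det DX=1+O(\sigma)$,
\begin{equation}\label{eq:reduce}
\|\partial^aV^+\|\le(1+C\sigma)\|\Theta_a\|+C\sigma(M+\|V^+\|_m).
\end{equation}

\emph{Step 4: The energy inequality.}
Write $Y=Y_a$, so that $\sigma\nabla\partial^aw=\calK^{-1}Y-\partial^av$. Plancherel's theorem and $e^x\ge1+x$ give
\[
2\langle\sigma\nabla\partial^aw,Y\rangle\ge\|Y\|^2+2\sigma^2\|\nabla Y\|^2-\|\partial^av\|^2,\qquad\|\dv(H_+Y)\|^2\le h\|\nabla Y\|^2 .
\]
Expanding the squares and integrating by parts, we obtain
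\begin{align*}
\|\partial^aw+\sigma\dv(H_+Y)\|^2&\le\|\partial^aV\|^2-\|Y\|^2-(2-h)\sigma^2\|\nabla Y\|^2,\\
\|Y+\sigma(H^\top\tilde v\cdot\nabla)Y\|^2&\le(1+C\sigma)\|Y\|^2+\|H^\top\tilde v\|_{L^\infty}^2\sigma^2\|\nabla Y\|^2 .
\end{align*}
For small $\sigma$, we have $\|H^\top\tilde v\|_{L^\infty}^2\le\vartheta+C\sigma\le2-h$.
Adding the two inequalities gives $\|\Theta_a\|\le(1+C\sigma)\|\partial^aV\|$.
Insert this in \eqref{eq:reduce}, use \eqref{eq:small} for $a=0$, and take the Euclidean norm over $|a|\le m$.
Absorbing $C\sigma\|V^+\|_m$ proves \eqref{eq:tame}.

\emph{Step 5: Consistency.}
In the notation of Lemma~\ref{lem:half}, $\hat z(x)=\int z(x+\sigma\xi)\pi_x(\xi)\,d\xi$, where $\pi_x$ is the probability density proportional to
\[
\exp\Bigl(-\tfrac12|\xi|^2+\int_0^1\xi\cdot z(x+\tau\sigma\xi)\,d\tau\Bigr).
\]
Its mean is $\hat z(x)$. Since $|z|\le C$, its $x$-derivatives of order at most $j$ are bounded by $e^{-|\xi|^2/4}$ times a polynomial in $\|z\|_{C^j}$.
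Hence $\|\hat z\|_{C^j}$ is bounded by a polynomial in $\|z\|_{C^j}$. Taylor's formula gives
\[
\hat z=z+\sigma(Dz)\hat z+O(\sigma^2)=z+\sigma(Dz)z+O(\sigma^2)\quad\text{in }C^j,
\]
with constants polynomial in $\|z\|_{C^{j+2}}$.

Since $\|V\|_{C^{s+5}}\le CM$, the constants below are polynomial in $M$. Applying the expansion twice and using Step 2, we find in $C^{s+2}$
\[
z_2=-v-\sigma\nabla w-\sigma(Dv)v+O(\sigma^2),\qquad\tilde v=v+\sigma\nabla w+O(\sigma^2).
\]
Then, in $C^{s+1}$, \eqref{eq:move} becomes
\[
v^+\circ X=v+\sigma\nabla w+\sigma(Dv)H^\top v+O(\sigma^2),\qquad w^+\circ X=w+\sigma\calD v+O(\sigma^2).
\]
Composing with $X^{-1}=\id+\sigma Hv+O(\sigma^2)$ proves \eqref{eq:consistent}. \qed

\subsection{Proof of Proposition~\ref{prop:S}}
It suffices to prove Proposition~\ref{prop:step}, since the other results follow from it as before.
Put $\bar\sigma:=\sqrt S\sigma$ and $\tilde v:=S^{-1/2}\sigma\nabla\chi$, where $\chi$ is the last iterate. Then $X=\id-\bar\sigma H\tilde v$.
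Steps 1 and 2 use only bounds on $\sigma\nabla\varphi$ in $C^1$ and in $\|\cdot\|_m$, and they return bounds of the same form.
We can therefore apply them, and the expansion in Step 5, $S$ times with $w$ fixed.
This gives \eqref{eq:low}, $\tilde v=v+\bar\sigma\nabla w+O(\sigma^2)$, and \eqref{eq:para} with
\[
Y=Y_a:=\calK^S\partial^av+\bar\sigma S^{-1}(\calK+\dots+\calK^S)\nabla\partial^aw .
\]

Only the first inequality of Step 4 changes.
At a frequency where $\calK$ has symbol $e^{-x}$, put $b:=S^{-1}\sum_{l=1}^Se^{-lx}$ and $r:=e^{-Sx}/b$. Then
\[
\frac1b-r=S(e^x-1)\ge Sx,\qquad1\ge r\ge\frac{Sx}{e^{Sx}-1}\ge1-\frac{Sx}2 .
\]
Since $(1-r)^2\le1-r$, we get $2/b-r^2=1+2(1/b-r)-(1-r)^2\ge1+\frac32Sx$.
At this frequency, $\bar\sigma\nabla\partial^aw=Y/b-r\partial^av$. Hence
\[
2\langle\bar\sigma\nabla\partial^aw,Y\rangle\ge\|Y\|^2+\tfrac32\bar\sigma^2\|\nabla Y\|^2-\|\partial^av\|^2 .
\]
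The rest of the proof is unchanged, with $\bar\sigma$ and $3/2-h$ in place of $\sigma$ and $2-h$. \qed

\begin{thebibliography}{99}
\bibitem{IK22} K.~Ito and K.~Kashima, ``Sinkhorn MPC: Model predictive optimal transport over dynamical systems,'' in \emph{Proc. American Control Conference}, 2022, arXiv:2203.08415.
\bibitem{Cuturi} M.~Cuturi, ``Sinkhorn distances: Lightspeed computation of optimal transport,'' in \emph{Advances in Neural Information Processing Systems}, vol.~26, 2013.
\bibitem{IK23a} K.~Ito and K.~Kashima, ``Entropic model predictive optimal transport over dynamical systems,'' \emph{Automatica}, vol.~152, 2023, arXiv:2301.06492.
\bibitem{IK23b} K.~Ito and K.~Kashima, ``Entropic model predictive optimal transport for underactuated linear systems,'' \emph{IEEE Control Systems Letters}, vol.~7, 2023, arXiv:2308.07599.
\bibitem{Lee} K.~Lee, ``Optimal transport-based decentralized multi-agent distribution matching,'' arXiv:2601.00548, 2026.
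\bibitem{Berman} R.~J.~Berman, ``The Sinkhorn algorithm, parabolic optimal transport and geometric Monge--Amp\`ere equations,'' \emph{Numerische Mathematik}, vol.~145, 2020.
\bibitem{Deb} N.~Deb, Y.-H.~Kim, S.~Pal, and G.~Schiebinger, ``Wasserstein mirror gradient flow as the limit of the Sinkhorn algorithm,'' arXiv:2307.16421, 2023.
\bibitem{Wang} G.~Wang, ``Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization,'' arXiv:2607.00665, 2026.
\bibitem{Chizat} L.~Chizat, ``Annealed Sinkhorn for optimal transport: Convergence, regularization path and debiasing,'' arXiv:2408.11620, 2024.
\bibitem{LB} D.~Lipinski and M.~Buze, ``Convergence of potential-preserving annealed Sinkhorn algorithm,'' arXiv:2611.30984, 2026.
\bibitem{CLTW} S.~Chen, Q.~Li, O.~Tse, and S.~J.~Wright, ``Accelerating optimization over the space of probability measures,'' arXiv:2310.04006, 2023.
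\bibitem{CG} J.-F.~Coulombel and T.~Goudon, ``The strong relaxation limit of the multidimensional isothermal Euler equations,'' \emph{Transactions of the American Mathematical Society}, vol.~359, 2007.
\bibitem{SK} Y.~Shizuta and S.~Kawashima, ``Systems of equations of hyperbolic-parabolic type with applications to the discrete Boltzmann equation,'' \emph{Hokkaido Mathematical Journal}, vol.~14, 1985.
\bibitem{Grenier} E.~Grenier, ``On the nonlinear instability of Euler and Prandtl equations,'' \emph{Communications on Pure and Applied Mathematics}, vol.~53, 2000.
\bibitem{Majda} A.~Majda, \emph{Compressible Fluid Flow and Systems of Conservation Laws in Several Space Variables}. Springer, 1984.
\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\end{thebibliography}

\end{document}
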